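\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dist}{\operatorname{dist}}

\title{\LARGE\bf A sharp condition on the retraction factor for simulation-based optimisation with steady state constraints and non-identifiable parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Steady state data rarely determine all parameters of an ordinary differential equation (ODE) model. Fiedler, Theis and Hasenauer fit such data by simulating a gradient flow with a retraction term, and their convergence theorem requires a strictly convex objective and a large retraction factor $\lambda$. This article determines how large $\lambda$ has to be without convexity or identifiability. Under the Kurdyka--\L{}ojasiewicz inequality, which holds for all analytic problems, we characterise the stable compact subsets of the steady state manifold. Near each of them, the method converges to a single point once $\lambda$ exceeds a constant multiple of the initial residual. A polynomial example with periodic orbits shows that this linear law is sharp. For analytic problems, we also prove that convergence with a residual estimate uniform in $\lambda$ is guaranteed exactly if the model Jacobians on each connected set of critical points are stable under arbitrary switching.
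\end{abstract}

\section{Introduction}

The parameters of ODE models in biology and engineering are frequently inferred from measurements taken at equilibrium. Such measurements usually fix only combinations of the parameters. The best fits then form a continuum, and convergence results for isolated optima do not apply.

We study models
\begin{equation}
\frac{dx}{dt}=f(\theta,x),\qquad x\in\R^{n_x},\quad\theta\in\R^{n_\theta},
\label{eq:model}
\end{equation}
and the associated optimisation problems
\begin{equation}
\min_{\theta,x}\;J(\theta,x)\qquad\mathrm{s.t.}\quad f(\theta,x)=0.
\label{eq:problem}
\end{equation}
Fiedler, Theis and Hasenauer~\cite{FTH} solve~\eqref{eq:problem} by simulating an ODE, stated in~\eqref{eq:method} below, in which a term $\lambda f$ pulls the state towards the steady state manifold (see also~\cite{FRTHH}). Their Theorem~3.1 asserts local exponential stability of a minimum if the objective is locally strictly convex on the manifold and $\lambda$ exceeds some $\lambda^*$. Strict convexity has to be read as positive definiteness of the Hessian, as $f=-x$, $J=\theta^4$ shows. They left open how the method behaves for non-identifiable parameters and how $\lambda$ should be chosen.

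The closest later work is by Picallo, Bolognani and D\"orfler~\cite{PBD}. They show that systems of this type have a block triangular linearisation, which gives $\lambda^*=0$ at a non-degenerate minimum. Given a constant contraction metric for the model, they also treat asymptotically stable, hence isolated, equilibria, and they obtain global results if both subsystems are contracting. Boiger et al.~\cite{BFHK} derive sufficient bounds on $\lambda$ for partial differential equations. Allibhoy and Cort\'es~\cite{AC} use the Kurdyka--\L{}ojasiewicz (KL) inequality to handle non-isolated minima for a different flow, in which the residual of an equality constraint decays at a prescribed rate by design. For gradient controllers without a feed-forward term, sufficient conditions are known with~\cite{HBHD} and without~\cite{BD} time-scale separation. These results do not describe the difficulty which arises for~\eqref{eq:method}: the residual moves the parameters along the set of optima, and this motion can amplify the residual.

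We will prove two results which describe this feedback. Theorem~\ref{thm:main} replaces the condition $\lambda>\lambda^*$ by
\[
\lambda\ \geq\ \mathrm{const}\cdot\|f(\theta_0,x_0)\|.
\]
It needs no convexity, identifiability or common contraction metric, and it covers whole sublevel sets as well as initial states far from the manifold. Theorem~\ref{thm:switch} characterises the problems for which no lower bound on $\lambda$ is needed near the manifold. Two examples show that the linear law cannot be improved and that the non-identifiable application in~\cite{FTH} is covered.

\section{Geometry near the steady state manifold}

Our analysis uses the residual $y=f(\theta,x)$ as a coordinate. Gradients of scalar functions are columns, $\|\cdot\|$ is the Euclidean norm, and $B_\delta$ is the closed ball of radius $\delta$ around the origin.

\begin{assumption}\label{ass:model}
The functions $f$ and $J$ are $C^2$. On an open set $\Theta\subseteq\R^{n_\theta}$ there is a continuous branch $x_s(\theta)$ of steady states, and all eigenvalues of $A_0(\theta):=\nabla_xf(\theta,x_s(\theta))$ have negative real part.
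\end{assumption}

By the implicit function theorem, $x_s$ and the reduced objective $\Phi(\theta):=J(\theta,x_s(\theta))$ are $C^2$. For $Q\subseteq\Theta$ we write $\cM_Q:=\{(\theta,x_s(\theta)):\theta\in Q\}$.

Let $Q$ be compact. The map $(\theta,x)\mapsto(\theta,f(\theta,x))$ is injective on $\cM_Q$ and a local diffeomorphism at each point of $\cM_Q$. It is therefore a $C^2$ diffeomorphism on a neighbourhood of $\cM_Q$. Its inverse $(\theta,X(\theta,y))$ is defined on a neighbourhood of a tube $Q\times B_{\delta_0}$. We set
\[
\Psi(\theta,y):=J(\theta,X(\theta,y)),\qquad A(\theta,y):=\nabla_xf(\theta,X(\theta,y)),
\]
so that $\Psi(\cdot,0)=\Phi$ and $A(\cdot,0)=A_0$. For small $\delta_0$ there is an $L\geq1$ such that on the tube
\begin{equation}
\|\nabla_\theta\Psi-\nabla\Phi\|\leq L\|y\|,\qquad \|\nabla_y\Psi\|\leq L,\qquad\|A\|\leq L,\qquad L^{-1}\|y\|\leq\|X-x_s\|\leq L\|y\|.
\label{eq:L}
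\end{equation}

The effect of moving parameters is bounded by the classical argument for slowly varying systems~\cite{Desoer}. The solution $P(\theta)$ of $A_0^TP+PA_0=-I$ is positive definite and $C^1$. We decrease $\delta_0$ until $A^TP+PA\preceq-\frac12I$ on the tube. Along a $C^1$ curve $(\theta(r),y(r))$ in the tube with $y'=\lambda A(\theta,y)y$, the function $V=y^TP(\theta)y$ then satisfies $V'\leq2(-\gamma\lambda+k\|\theta'\|)V$, where $\gamma>0$ and $k\geq1$ depend only on $Q$. After enlarging $k$, this gives
\begin{equation}
\|y(r)\|\leq k\,\|y(0)\|\exp\Big(-\gamma\lambda r+k\int_0^r\|\theta'\|\Big).
\label{eq:slow}
\end{equation}

Finally, let $\cB$ be the set of all $(\theta,x_0)$, $\theta\in\Theta$, such that the solution of~\eqref{eq:model} starting at $x_0$ converges to $x_s(\theta)$ and $\nabla_xf$ is invertible along it. By~\eqref{eq:slow} with constant $\theta$, the set $\cB$ is a neighbourhood of $\cM_\Theta$.

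\section{Optimisation with non-identifiable parameters}

This section rewrites the method in residual coordinates and derives the conditions on the retraction factor.

\subsection{Simulation-based method in residual coordinates.}

With $\hat S:=-(\nabla_xf)^+\nabla_\theta f$ and $g:=\nabla_\theta J+\hat S^T\nabla_xJ$, the method of~\cite{FTH} is
\begin{equation}
\frac{d\theta}{dr}=-g(\theta,x),\qquad\frac{dx}{dr}=-\hat S(\theta,x)\,g(\theta,x)+\lambda f(\theta,x).
\label{eq:method}
\end{equation}
We consider it on the open set where $\nabla_xf$ is invertible. There the pseudoinverse is the inverse and the vector field is $C^1$. Since $\nabla_\theta X=\hat S$ and $\nabla_\theta f+\nabla_xf\,\hat S=0$, system~\eqref{eq:method} takes the form
\begin{equation}
\theta'=-\nabla_\theta\Psi(\theta,y),\qquad y'=\lambda A(\theta,y)\,y
\label{eq:res}
\end{equation}
in the tube. The cancellation behind the second equation is also used in~\cite{PBD}. On the invariant manifold $y=0$ we recover the reduced flow
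\begin{equation}
\theta'=-\nabla\Phi(\theta).
\label{eq:red}
\end{equation}

We call a compact set $K\subset\Theta$ \emph{descent-closed} if it contains every solution of~\eqref{eq:red} which is defined on an interval $(r_-,r_+)$, $r_-\geq-\infty$, and tends to a point of $K$ as $r\downarrow r_-$. Thus $K$ is forward invariant and contains the orbits emanating from its critical points. As $\Phi$ decreases strictly along non-constant solutions, the following sets are descent-closed:
\begin{itemize}
\item any compact set of local minimisers of $\Phi$, e.g., a single non-isolated minimiser;
\item the closure of a forward orbit of~\eqref{eq:red} which converges to a local minimiser; and
\item any \emph{compact sublevel set}, meaning a compact set of the form $\{\theta\in U:\Phi(\theta)\leq c\}$ with $U\subseteq\Theta$ open.
\end{itemize}

\subsection{Analysis of convergence.}

In place of convexity we impose the KL inequality.

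\begin{assumption}\label{ass:KL}
For each critical point $\bar\theta$ of $\Phi$ there is a non-increasing function $\omega:(0,\infty)\to(0,\infty)$, integrable near $0$, such that $\omega(|\Phi(\theta)-\Phi(\bar\theta)|)\,\|\nabla\Phi(\theta)\|\geq1$ for all $\theta$ near $\bar\theta$ with $\Phi(\theta)\neq\Phi(\bar\theta)$.
\end{assumption}

If $f$ and $J$ are real analytic, so is $\Phi$, and the assumption holds with $\omega(s)=Cs^{-\alpha}$, $\alpha\in[\frac12,1)$~\cite{Loj}. It also holds if $\Phi$ is definable in an o-minimal structure~\cite{Kurdyka}, and with $\alpha=\frac12$ at every non-degenerate minimum. It implies that critical points near $\bar\theta$ have the value $\Phi(\bar\theta)$. Hence $\Phi$ has finitely many critical values on a compact set. Our main result is:

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:model} and~\ref{ass:KL}, the following are equivalent for a non-empty compact set $K\subset\Theta$.
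\begin{itemize}
\item[(a)] $K$ is descent-closed.
\item[(b)] $\cM_K$ is Lyapunov stable under~\eqref{eq:method} for some $\lambda>0$.
\item[(c)] For every $\varepsilon>0$ and every compact set $\cC\subset\cB$ there are $\delta,\gamma,M>0$ with the following property. For all $\lambda>0$ and $(\theta_0,x_0)\in\cC$ with
\begin{equation}
\dist(\theta_0,K)\leq\delta\qquad\text{and}\qquad\|f(\theta_0,x_0)\|\leq\delta\lambda,
\label{eq:rule}
\end{equation}
the solution of~\eqref{eq:method} exists for all $r\geq0$, satisfies
\begin{equation}
\dist(\theta(r),K)\leq\varepsilon,\qquad\int_0^\infty\|\theta'\|\leq M,\qquad\|x(r)-x_s(\theta(r))\|\leq Me^{-\gamma\lambda r}\|f(\theta_0,x_0)\|,
\label{eq:concl}
\end{equation}
and converges to a point $(\theta_\infty,x_s(\theta_\infty))$ with $\nabla\Phi(\theta_\infty)=0$.
\end{itemize}
\end{theorem}

The constants in (c) do not depend on $\lambda$. In view of~\eqref{eq:slow}, we need a bound on the length of the parameter path which is uniform in $\lambda$. Length bounds for exact gradient flows are due to \L{}ojasiewicz, Kurdyka and Josz~\cite{Loj,Kurdyka,Josz}, and adding the tail of a decaying perturbation to the objective is a device from~\cite{HT,CJ}. What the next lemma adds is the linear dependence on $\beta/\kappa$ for arbitrarily small decay rates $\kappa$.

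\begin{lemma}\label{lem:length}
Let Assumption~\ref{ass:KL} hold and let $Q\subset\Theta$ be compact. There are $m\in\mathbb N$ and a continuous increasing function $\psi$ on $[0,\infty)$ with $\psi(0)=0$ such that the following holds for all $T,\kappa>0$ and $\beta\geq0$. If $\theta:[0,T]\to Q$ is $C^1$ and $\|\theta'+\nabla\Phi(\theta)\|\leq\beta e^{-\kappa r}$, then
\[
\Delta:=\Phi(\theta(0))-\Phi(\theta(T))+\frac{\beta^2}{2\kappa}\geq0\qquad\text{and}\qquad\int_0^T\|\theta'\|\leq\psi(\Delta)+5m\,\frac\beta\kappa.
\]
\end{lemma}

\begin{proof}
Let $\Sigma$ consist of $0$ and the values of $\Phi$ at its critical points in $Q$. Put $m:=\#\Sigma$ and $d(s):=\dist(s,\Sigma)$. We cover the critical points in $Q$ by finitely many open neighbourhoods from Assumption~\ref{ass:KL}. On the rest of $Q$, $\|\nabla\Phi\|$ has a positive lower bound. The sum of the finitely many functions $\omega$ and a constant is therefore a function $\omega$ of the same type with
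\begin{equation}
\omega\big(d(\Phi(\theta))\big)\,\|\nabla\Phi(\theta)\|\geq1\qquad\text{for all }\theta\in Q\text{ with }\Phi(\theta)\notin\Sigma.
\label{eq:uKL}
\end{equation}
We define $\psi(\Delta):=8m\int_0^\Delta\omega(s/2)\,ds$. By continuity it suffices to treat $\beta>0$. Put
\[
b(r):=\beta e^{-\kappa r},\qquad R:=\frac{b^2}{2\kappa},\qquad E:=\Phi(\theta)+R,\qquad v:=\|\nabla\Phi(\theta)\|+b\ \geq\ \|\theta'\|.
\]
Then
\begin{equation}
-E'\geq\|\nabla\Phi\|^2-b\|\nabla\Phi\|+b^2\geq\tfrac14v^2>0,
\label{eq:E}
\end{equation}
and in particular $0<E(0)-E(T)\leq\Delta$. We split $[0,T]$ into two parts.

Let $I$ be the set of times at which $d(E)\geq2R$. On $I$ we have $d(\Phi(\theta))\geq d(E)/2>0$, so~\eqref{eq:uKL} and~\eqref{eq:E} give $v\leq v^2\omega(d(E)/2)\leq-4E'\omega(d(E)/2)$. Since $\omega$ is non-increasing,
\[
\int_Iv\leq4\sum_{c\in\Sigma}\int_{E(T)}^{E(0)}\omega\big(|s-c|/2\big)\,ds\leq\psi(\Delta).
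\]

The remaining times are covered by the sets
\[
I_{c,j}:=\{r\in[0,T]:\ j\leq\kappa r\leq j+1,\ |E(r)-c|\leq2R(j/\kappa)\},\qquad c\in\Sigma,\quad j=0,1,\dots
\]
As $E$ is monotone, $I_{c,j}$ is an interval. Its length is at most $1/\kappa$, and $E$ drops on it by at most $4R(j/\kappa)$. The Cauchy--Schwarz inequality and~\eqref{eq:E} yield
\[
\int_{I_{c,j}}v\leq\big(16R(j/\kappa)/\kappa\big)^{1/2}=\sqrt8\,e^{-j}\beta/\kappa.
\]
The sum over $c$ and $j$ is at most $5m\beta/\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Taking for $\cC$ a compact neighbourhood of $\cM_K$ shows that (c) implies (b) for every $\lambda>0$. Assume (b). A solution of~\eqref{eq:red} which tends to a point of $K$ as $r\downarrow r_-$ lifts to a solution of~\eqref{eq:method}. Each of its points is reached from initial points arbitrarily close to $\cM_K$, and hence lies in $\cM_K$. This is (a).

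Now assume (a). We may decrease $\varepsilon$ so that $Q:=\{\theta:\dist(\theta,K)\leq\varepsilon\}\subset\Theta$. With the constants of~\eqref{eq:L}, \eqref{eq:slow} and Lemma~\ref{lem:length} for this $Q$, we prove (c) in four steps.

\medskip\noindent(i) \emph{Decay of the residual.} Put
\[
\ell_Q:=\psi\big(\max\nolimits_Q\Phi-\min\nolimits_Q\Phi+1\big)+1,\qquad M_1:=2ke^{k\ell_Q}.
\]
Choose $\delta_1>0$ with $M_1\delta_1<\delta_0$, $(LM_1\delta_1)^2\leq2\gamma$ and $5mLM_1\delta_1\leq\gamma$. Consider a solution of~\eqref{eq:res} with $\theta_0\in Q$ and $\|y_0\|\leq\delta_1\min\{1,\lambda\}$. We claim that, as long as $\theta$ stays in $Q$,
\begin{equation}
\|y(r)\|\leq M_1\|y_0\|e^{-\gamma\lambda r}\qquad\text{and}\qquad\int_0^r\|\theta'\|\leq\ell_Q.
\label{eq:boot}
\end{equation}
Suppose that the first inequality holds on $[0,T]$. By~\eqref{eq:L}, Lemma~\ref{lem:length} applies with
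\begin{equation}
\beta=LM_1\|y_0\|,\qquad\kappa=\gamma\lambda.
\label{eq:beta}
\end{equation}
Both $\min\{1,\lambda\}$ and its square are at most $\lambda$, so $\beta^2/(2\kappa)\leq1$ and $5m\beta/\kappa\leq1$. This proves the second inequality on $[0,T]$. Now~\eqref{eq:slow} returns the first one with $M_1/2$ in place of $M_1$. If $y_0\neq0$, the claim follows by continuity. If $y_0=0$, then $y\equiv0$ and the first inequality is trivial.

\medskip\noindent(ii) \emph{Confinement.} We claim that there is a $\delta_2\in(0,\min\{\delta_1,\varepsilon\})$ such that $\dist(\theta(r),K)$ never reaches $\varepsilon$ if
\begin{equation}
\dist(\theta_0,K)\leq\delta_2\qquad\text{and}\qquad\|y_0\|\leq\delta_2\min\{1,\lambda\}.
\label{eq:tube}
\end{equation}
Otherwise there are factors $\lambda_n$ and solutions $(\theta_n,y_n)$ which satisfy~\eqref{eq:tube} with $1/n$ in place of $\delta_2$ and reach distance $\varepsilon$. We stop them when this first happens. For the corresponding numbers~\eqref{eq:beta}, the sequences $\beta_n$, $\beta_n/\kappa_n$ and $\beta_n^2/\kappa_n$ all tend to zero. For large $n$, the length $\ell_n$ of $\theta_n$ lies in $[\varepsilon-1/n,\ell_Q]$.

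Let $z_n:[0,1]\to Q$ be the constant speed parametrisation of $\theta_n$. By the Arzel\`a--Ascoli theorem we may assume that $\ell_n\to\ell>0$ and $z_n\to z$ uniformly, where $z(0)\in K$ and $z(1)\notin K$. Applying Lemma~\ref{lem:length} to subarcs and passing to the limit gives
\[
\ell\,(\sigma'-\sigma)\leq\psi\big(\Phi(z(\sigma))-\Phi(z(\sigma'))\big),\qquad0\leq\sigma<\sigma'\leq1,
\]
with a non-negative argument of $\psi$. Hence $\Phi\circ z$ is strictly decreasing.

Let $\sigma_0<1$ be the last point with $z(\sigma_0)\in K$. There are finitely many critical values on $Q$, so $\nabla\Phi(z)\neq0$ on some interval $(\sigma_0,\sigma_1]$. Since $\beta_n\to0$, on each compact subinterval $z_n$ is $C^1$ for large $n$, and
\[
\frac{dz_n}{d\sigma}=\ell_n\frac{\theta_n'}{\|\theta_n'\|}\longrightarrow-\ell\,\frac{\nabla\Phi(z)}{\|\nabla\Phi(z)\|}\qquad\text{uniformly}.
\]
Thus $z$ is a reparametrised solution of~\eqref{eq:red} on $(\sigma_0,\sigma_1)$, and it tends to $z(\sigma_0)\in K$ at the left end. By (a) it lies in $K$, which contradicts the choice of $\sigma_0$.

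\medskip\noindent(iii) \emph{Convergence.} Under~\eqref{eq:tube} the solution stays in the compact tube, so it exists and satisfies~\eqref{eq:boot} for all $r\geq0$. Hence $\theta(r)$ has a limit $\theta_\infty$ and $y(r)\to0$. The limit is an equilibrium of~\eqref{eq:res}, so $\nabla\Phi(\theta_\infty)=0$. Together with~\eqref{eq:L}, this proves the conclusions of (c) for initial points satisfying~\eqref{eq:tube}.

\medskip\noindent(iv) \emph{Initial layer.} Let
\[
W:=\{(\theta,X(\theta,y)):\dist(\theta,K)<\delta_2,\ \|y\|<\delta_2\},\qquad\cC':=\{(\theta,x)\in\cC\setminus W:\dist(\theta,K)\leq\delta_2/2\}.
\]
The set $W$ is open and $\cC'$ is compact. Every zero of $f$ in $\cB$ lies on $\cM_\Theta$, so $\|f\|\geq\eta>0$ on $\cC'$. In the time $t=\lambda r$, system~\eqref{eq:method} reads $\dot\theta=-\lambda^{-1}g$, $\dot x=f-\lambda^{-1}\hat Sg$. For $\lambda^{-1}=0$ this is the model~\eqref{eq:model}, whose solutions starting in $\cC'$ enter $W$ without meeting a singular Jacobian. By continuous dependence and compactness, there are $T_0$ and $\lambda_0\geq1$ such that for $\lambda\geq\lambda_0$ every solution starting in $\cC'$ lies in $W$ at some time $t\leq T_0$. Until then it stays in a fixed compact set, and $\theta$ travels a length of at most $\varepsilon/2$.

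Put $\delta:=\min\{\delta_2/2,\eta/\lambda_0\}$ and let $(\theta_0,x_0)\in\cC$ satisfy~\eqref{eq:rule}. If this point lies in $W$, it satisfies~\eqref{eq:tube}. Otherwise it lies in $\cC'$, and $\lambda\geq\eta/\delta\geq\lambda_0\geq1$. The solution then satisfies~\eqref{eq:tube} at a time with $\lambda r\leq T_0$. As $\|f(\theta_0,x_0)\|\geq\eta$, the estimates~\eqref{eq:concl} follow from (iii) after enlarging $M$.
\end{proof}

For a single optimum, Theorem~\ref{thm:main} confirms the expectation in~\cite{FTH} that the method returns a point of the non-identifiable set. Part (a) below extends a theorem of Absil and Kurdyka~\cite{AK} on gradient flows.

\begin{corollary}\label{cor:min}
Let Assumptions~\ref{ass:model} and~\ref{ass:KL} hold.
\begin{itemize}
\item[(a)] For each $\lambda>0$, the point $(\theta^*,x_s(\theta^*))$ is Lyapunov stable if and only if $\theta^*$ is a local minimiser of $\Phi$. All nearby solutions then converge to local minima of~\eqref{eq:problem} with the value $\Phi(\theta^*)$.
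\item[(b)] Suppose that the reduced flow starting at $\theta_0$ converges to a local minimiser $\theta^*$, and let $\cC\subset\cB$ be compact. There is a constant $C$ such that for all $x_0$ with $(\theta_0,x_0)\in\cC$ and all $\lambda>C\|f(\theta_0,x_0)\|$, the solution of~\eqref{eq:method} converges to a local minimum with the value $\Phi(\theta^*)$.
\end{itemize}
\end{corollary}

\begin{proof}
If $\theta^*$ is a local minimiser, we apply Theorem~\ref{thm:main} to $K=\{\theta^*\}$ or to the closure of the orbit of $\theta_0$. In both cases $\theta^*$ is the only critical point in $K$, so $\theta_\infty$ is close to $\theta^*$ for small $\varepsilon$. It therefore has the value $\Phi(\theta^*)$ and is a local minimiser. Conversely, stability makes $\{\theta^*\}$ descent-closed, so $\theta^*$ is critical. The same argument shows that the reduced flow from any nearby $\theta_0$ descends to the value $\Phi(\theta^*)$. Hence $\Phi(\theta_0)\geq\Phi(\theta^*)$.
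\end{proof}

Two standard techniques, the Lyapunov--Perron method and the saddle avoidance argument of~\cite{PP}, describe the limits further.

\begin{proposition}\label{prop:rate}
Let Assumption~\ref{ass:model} hold and fix $\lambda>0$.
\begin{itemize}
\item[(a)] Let a solution of~\eqref{eq:method} converge to $(\theta_\infty,x_s(\theta_\infty))$, and let $-a$ be the largest real part of an eigenvalue of $A_0(\theta_\infty)$. For each $\kappa\in(0,\lambda a)$ there is a solution $\bar\theta$ of~\eqref{eq:red}, defined for large $r$, with $\|\theta-\bar\theta\|+\|x-x_s(\bar\theta)\|=O(e^{-\kappa r})$. If the KL inequality holds at $\theta_\infty$ with $\omega(s)=Cs^{-\alpha}$, the convergence is exponential for $\alpha=\frac12$, and the error is $O(r^{-(1-\alpha)/(2\alpha-1)})$ for $\alpha\in(\frac12,1)$.
\item[(b)] The initial points of solutions converging to a point of $\cM_\Theta$ at which $\nabla^2\Phi$ has a negative eigenvalue form a Lebesgue null set.
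\end{itemize}
\end{proposition}

\begin{proof}
(a) Since $A(\theta(r),y(r))\to A_0(\theta_\infty)$, both $y$ and $p:=\theta'+\nabla\Phi(\theta)$ are $o(e^{-\kappa r})$ for every $\kappa<\lambda a$. We may increase $\kappa$ so that it is not an eigenvalue of $H:=\nabla^2\Phi(\theta_\infty)$. The function $\bar\theta=\theta+e^{-\kappa r}w$ solves~\eqref{eq:red} if and only if
\[
w'=(\kappa I-H)w+F(r,w),\qquad F(r,w):=Hw+e^{\kappa r}\big(\nabla\Phi(\theta)-\nabla\Phi(\theta+e^{-\kappa r}w)-p\big).
\]
For bounded continuous $q$ on $[r_0,\infty)$, the equation $w'=(\kappa I-H)w+q$ has a bounded solution $\mathcal Gq$. It is obtained by integrating from $r_0$ on the negative eigenspaces and from $\infty$ on the positive ones, and the norm of the linear operator $\mathcal G$ does not depend on $r_0$. As $r\to\infty$, both $F(r,0)$ and the Lipschitz constant of $F(r,\cdot)$ on $B_1$ tend to zero. For large $r_0$, the map $w\mapsto\mathcal GF(\cdot,w)$ is thus a contraction of the unit ball in the supremum norm. Its fixed point gives $\bar\theta$, and~\eqref{eq:L} gives the bound for $x$.

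The gap $D:=\Phi(\bar\theta)-\Phi(\theta_\infty)\geq0$ satisfies $D'\leq-C^{-2}D^{2\alpha}$, and $\|\bar\theta'\|\leq-CD^{-\alpha}D'$ where $D>0$. Hence $\|\bar\theta-\theta_\infty\|\leq CD^{1-\alpha}/(1-\alpha)$, and the rates follow.

(b) At such an equilibrium, the linearisation of~\eqref{eq:res} is block triangular with diagonal blocks $-\nabla^2\Phi$ and $\lambda A_0$. The time-one map thus has an eigenvalue greater than one. By the centre-stable manifold theorem~\cite[Theorem~III.7]{Shub}, the points whose iterates stay in a small neighbourhood lie in a $C^1$ submanifold of positive codimension. Countably many of these neighbourhoods cover the equilibria in question, and preimages of null sets under the time-$n$ maps are null.
\end{proof}

\subsection{Analysis of arbitrarily small retraction factors.}

Condition~\eqref{eq:rule} confines the initial states to a tube which shrinks as $\lambda\to0$. We now determine when a fixed tube can be used. An objective is called \emph{threshold-free} on $K$ if there are $\delta,\gamma,M>0$ such that, for all $\lambda>0$, every solution of~\eqref{eq:method} with $\theta_0\in K$ and $\|x_0-x_s(\theta_0)\|\leq\delta$ exists for all $r\geq0$, converges, and satisfies
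\begin{equation}
\|f(\theta(r),x(r))\|\leq Me^{-\gamma\lambda r}\|f(\theta_0,x_0)\|.
\label{eq:free}
\end{equation}
A set $Z_0\subset\Theta$ is called \emph{stable under switching} if there are $C,\gamma_0>0$ such that
\begin{equation}
\big\|e^{\tau_NA_0(\theta^N)}\cdots e^{\tau_1A_0(\theta^1)}\big\|\leq Ce^{-\gamma_0(\tau_1+\dots+\tau_N)}\qquad\text{for all }N\geq1,\ \tau_j\geq0,\ \theta^j\in Z_0.
\label{eq:sw}
\end{equation}

\begin{theorem}\label{thm:switch}
Let Assumption~\ref{ass:model} hold and let $\Phi$ be real analytic. Let $K$ be a non-empty compact sublevel set and $Z$ the set of critical points of $\Phi$ in $K$. The following are equivalent.
\begin{itemize}
\item[(a)] Every connected component of $Z$ is stable under switching.
\item[(b)] Every $C^2$ objective which is defined near $\cM_\Theta$ and agrees with $J$ on $\cM_\Theta$ is threshold-free on $K$.
\end{itemize}
For the implication from (a) to (b), analyticity can be replaced by Assumption~\ref{ass:KL}.
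\end{theorem}

All objectives in (b) define the same constrained problem on $\cM_\Theta$.

\begin{proof}
Write $K=\{\theta\in U:\Phi(\theta)\leq c\}$. For small $\varepsilon$, the closed $\varepsilon$-neighbourhood $Q$ of $K$ lies in $U$. By Assumption~\ref{ass:KL}, we may also assume that it contains no critical point outside $K$. There is an $\eta>0$ with $\Phi\geq c+\eta$ wherever $\dist(\theta,K)=\varepsilon$. Steps (i) and (ii) prove that (a) implies (b). They use only Assumptions~\ref{ass:model} and~\ref{ass:KL}, so it suffices to treat $J$. Steps (iii)--(v) prove the converse.

\medskip\noindent(i) \emph{Adapted norms.} For a component $Z_0$ we use the standard common Lyapunov norm (cf.~\cite{MP}),
\[
\|y\|_*:=\sup e^{\gamma_0(\tau_1+\dots+\tau_N)}\big\|e^{\tau_NA_0(\theta^N)}\cdots e^{\tau_1A_0(\theta^1)}y\big\|,
\]
where the supremum runs over the products in~\eqref{eq:sw}. It satisfies $\|e^{\tau A_0(\theta)}\|_*\leq e^{-\gamma_0\tau}$ on $Z_0$. The logarithmic norm $\mu_*(A):=\lim_{\tau\downarrow0}(\|e^{\tau A}\|_*-1)/\tau$ is continuous in $A$, so $\mu_*(A_0(\theta))<-\gamma_0/2$ near $Z_0$. Along~\eqref{eq:res}, the right derivative of $\|y\|_*$ is at most $\lambda\mu_*(A)\|y\|_*$.

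In the compact space $Z$, every neighbourhood of a component contains an open and closed set containing that component. Hence $Z$ is a finite union of disjoint compact sets $Z_i$, each carrying a norm $\|\cdot\|_i$ with $\mu_i(A_0)<0$ on $Z_i$. After decreasing $\delta_0$, we find $\gamma,\rho,\nu>0$ and compact neighbourhoods $N_i\subset Q$ of the $Z_i$, at mutual distance at least $\rho$, such that
\[
\mu_i(A)\leq-\gamma\ \text{ on }N_i\times B_{\delta_0},\qquad\|\nabla_\theta\Psi\|\geq\nu\ \text{ on }\Big(Q\setminus\bigcup_iN_i\Big)\times B_{\delta_0}.
\]
Let $k_1\geq1$ bound the ratios of any two of the norms $\|\cdot\|$, $\|\cdot\|_i$, as well as all functions $\mu_i(A)+\gamma$ on the tube.

\medskip\noindent(ii) \emph{Counting the passages.} The case $\lambda\geq1$ is covered by steps (i)--(iii) in the proof of Theorem~\ref{thm:main}. Let $\lambda\leq1$, and put
\[
G:=c+\eta-\min\nolimits_Q\Phi,\qquad M:=2k_1^{3+G/(\nu\rho)}e^{k_1G/\nu^2}.
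\]
Let $\theta_0\in K$, $M\|y_0\|<\delta_0$ and $(2L+L^2/\gamma)M\|y_0\|<\eta$. Suppose that $\theta\in Q$ and~\eqref{eq:free} hold on $[0,T]$. Along~\eqref{eq:res} we have $\Psi'=-\|\theta'\|^2+\lambda(\nabla_y\Psi)^TAy$. The factor $\lambda$ cancels on integration, and~\eqref{eq:L} gives
\[
\Phi(\theta(r))+\int_0^r\|\theta'\|^2\leq c+(2L+L^2/\gamma)M\|y_0\|<c+\eta.
\]
Thus $\dist(\theta,K)<\varepsilon$ on $[0,T]$ and $\int_0^T\|\theta'\|^2\leq G$. Outside the sets $N_i$, the path therefore spends a time of at most $G/\nu^2$ and covers a length of at most $G/\nu$. It passes from one $N_i$ to a different one at most $G/(\nu\rho)$ times.

We measure $y$ in the norm of the set $N_i$ visited last, and in $\|\cdot\|_1$ before the first visit. Each change of norm costs a factor of at most $k_1$. The growth rate is at most $-\gamma\lambda$ inside the $N_i$ and at most $k_1-\gamma\lambda$ outside. This returns~\eqref{eq:free} with $M/2$ in place of $M$. By continuity, $\theta\in Q$ and~\eqref{eq:free} hold for all $r\geq0$. Lemma~\ref{lem:length} then gives finite length, and hence convergence.

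\medskip\noindent(iii) \emph{Switching in general position.} Suppose that a component $Z_0$ is not stable under switching, and fix $n\geq1$. There is a piecewise constant function $\vartheta:[0,T]\to Z_0$, with values $\theta^1,\dots,\theta^N$ and switching times $0<t_1<\dots<t_{N-1}<T$, and a solution of $\dot v=A_0(\vartheta)v$ with
\begin{equation}
\|v(T)\|>ne^{-T/n}\|v(0)\|.
\label{eq:grow}
\end{equation}
A single point is stable under switching, so the connected set $Z_0$ has no isolated points. As~\eqref{eq:grow} is strict, we may take the $\theta^j$ pairwise distinct. We may also arrange that
\begin{equation}
v(t)\neq v(t_j)\qquad\text{for all }j\text{ and all }t\in[0,T]\setminus\{t_j\}.
\label{eq:gp}
\end{equation}
To see this, let $Y(t,t_j)$ be the transition matrix. On the interval where $\vartheta=\theta^l$, it equals $e^{tA_0(\theta^l)}Y_0$ with a constant matrix $Y_0$. The analytic function $t\mapsto\det(I-e^{tA_0(\theta^l)}Y_0)$ tends to $1$ as $t\to\infty$, so it has finitely many zeros in that interval. Moreover, $Y(t,t_j)\neq I$ for $t\neq t_j$, because $\det Y(t,t_j)=\exp\int_{t_j}^t\operatorname{tr}A_0(\vartheta)\neq1$. Hence~\eqref{eq:gp} fails only for $v(0)$ in finitely many proper subspaces, which a small perturbation avoids.

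\medskip\noindent(iv) \emph{Smoothing.} Two points in a connected component of a real analytic set are joined within it by a simple arc made of finitely many injective analytic paths on closed intervals. This follows from triangulation and the Puiseux parametrisation of semianalytic curves~\cite{LojTri,BM}. We reparametrise each piece so that all derivatives vanish at its ends. This yields an injective $C^\infty$ path in $Z_0$ from $\theta^j$ to $\theta^{j+1}$ which is flat at both ends. Let $\vartheta_\tau$ run through this path during $[t_j,t_j+\tau]$ and agree with $\vartheta$ elsewhere. The corresponding solutions $v_\tau$ with $v_\tau(0)=v(0)$ converge uniformly to $v$ as $\tau\to0$, so they satisfy~\eqref{eq:grow} for small $\tau$.

We claim that $(\vartheta_\tau,v_\tau)$ is injective for small $\tau$. Otherwise it takes equal values at times $s_\tau<s_\tau'$, which converge to some $s,s'$ along a sequence $\tau\to0$. Then $v(s)=v(s')$. If neither $s$ nor $s'$ is a switching time, then $\vartheta(s)=\vartheta(s')$, and both lie in the same interval of constancy because the $\theta^j$ are distinct. If one of them is a switching time $t_j$, then $s=s'=t_j$ by~\eqref{eq:gp}. Near $t_j$, the path $\vartheta_\tau$ repeats a value only within an interval of constancy. In both cases, $\vartheta_\tau$ equals a constant $\theta^l$ on $[s_\tau,s_\tau']$ for small $\tau$. Then $e^{(s_\tau'-s_\tau)A_0(\theta^l)}$ has the eigenvalue $1$, contrary to Assumption~\ref{ass:model}.

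We fix such a $\tau$, write $\vartheta$ for $\vartheta_\tau$, and solve
\begin{equation}
\dot y=A(\vartheta(t),y)\,y,\qquad y(0)=\zeta v(0).
\label{eq:nl}
\end{equation}
As $\zeta\downarrow0$, $y/\zeta$ converges to $v_\tau$ in $C^1$, and $\dot v_\tau$ does not vanish. Injective immersions of $[0,T]$ form a $C^1$-open set. For all small $\zeta$, therefore, $\Gamma_n:=(\vartheta,y)$ is an embedded $C^2$ arc with $y\neq0$ and $\dot y\neq0$, and $y$ satisfies~\eqref{eq:grow}. Choosing $\zeta$ successively for $n=1,2,\dots$, we place the arcs $\Gamma_n$ in pairwise disjoint open shells $\{\theta\in\operatorname{int}Q,\ a_n<\|y\|<b_n\}$ with $0<a_n<b_n<\delta_0$ and $b_n\to0$.

\medskip\noindent(v) \emph{Construction of the objective.} Fix $n$ and $t_*\in[0,T]$. If $t_*$ is an endpoint, we extend $\Gamma_n$ slightly with constant $\vartheta$. The function $t\mapsto\dot y(t_*)^Ty(t)$ has a $C^2$ inverse near $t_*$. Hence there is a $C^2$ function $\hat t$ of $y$ alone with $\hat t(y(t))=t$ near $t_*$. Since $\Gamma_n$ is embedded, a small neighbourhood of $\Gamma_n(t_*)$ meets $\Gamma_n$ only at such times. On this neighbourhood, consider
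\[
(\theta,y)\mapsto-\dot\vartheta(\hat t(y))^T\big(\theta-\vartheta(\hat t(y))\big).
\]
This function vanishes on $\Gamma_n$, and its $\theta$-gradient at $\Gamma_n(t)$ is $-\dot\vartheta(t)$. Because of the first property, gluing by a partition of unity along $\Gamma_n$ preserves the second. We obtain a $C^2$ function $h_n$ with compact support in the $n$-th shell and $\nabla_\theta h_n(\Gamma_n(t))=-\dot\vartheta(t)$.

Choose $\lambda_n>0$ with $\lambda_n\|h_n\|_{C^2}\leq2^{-n}$, and define
\[
\tilde J(\theta,x):=\Phi(\theta)+\sum_n\lambda_nh_n(\theta,f(\theta,x))
\]
in the tube and $\tilde J:=\Phi(\theta)$ outside it. This objective is $C^2$ and agrees with $J$ on $\cM_\Theta$. As $\nabla\Phi=0$ on $Z_0$, equation~\eqref{eq:nl} shows that $r\mapsto\Gamma_n(\lambda_nr)$ solves~\eqref{eq:res} for $\tilde J$ and $\lambda=\lambda_n$. Its initial parameter lies in $K$, and its initial residual tends to zero as $n\to\infty$. If $\tilde J$ were threshold-free, then~\eqref{eq:free} would give $\|y(T)\|\leq Me^{-\gamma T}\|y(0)\|$ on $\Gamma_n$ for all large $n$. For $n\geq\max\{M,1/\gamma\}$, this contradicts~\eqref{eq:grow}.
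\end{proof}

Condition (a) holds if $n_x=1$ or if the Jacobians on each component share a quadratic Lyapunov function. It also holds whenever $Z$ is finite, even if $K$ contains several minima, saddles and degenerate critical points. Near the manifold, a lower bound on $\lambda$ is thus needed for convergence on $K$ only if there is a continuum of critical points.

\section{Example 1: Circle of optimal parameters}

This example shows that the linear dependence on $\lambda$ in~\eqref{eq:rule} is optimal. It adapts the classical observation that a rotating stable matrix can generate instability~\cite{MY}. Here the optimiser itself produces the rotation.

\subsection{Model and objective.}

For $\theta,x\in\R^2$ and $\theta^\perp:=(-\theta_2,\theta_1)^T$, let
\[
f(\theta,x)=-x+2(\theta^Tx)\,\theta^\perp,\qquad J(\theta,x)=\tfrac14(\|\theta\|^2-1)^2+\theta^Tx.
\]
The model is linear in $x$, with the double eigenvalue $-1$ for every $\theta$. Hence $x_s=0$ is globally exponentially stable and $\cB=\R^4$. The reduced objective $\Phi=\frac14(\|\theta\|^2-1)^2$ is coercive, and its minimisers form the unit circle $K$. Since $\theta^Ty=-\theta^Tx$, we have $\Psi=\Phi-\theta^Ty$, and~\eqref{eq:res} holds globally in the form
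\begin{equation}
\theta'=-(\|\theta\|^2-1)\,\theta+y,\qquad y'=\lambda\big(-y+2(\theta^Ty)\,\theta^\perp\big).
\label{eq:ex}
\end{equation}

\subsection{Periodic orbits.}

\begin{proposition}\label{prop:sharp}
For every $\lambda>0$, system~\eqref{eq:ex} has a non-constant periodic solution. For $\lambda\leq1$, this solution satisfies $\dist(\theta,K)\leq\lambda/2$ and $\|f\|\leq2\lambda$.
\end{proposition}

\begin{proof}
The polynomial $2u(1+\lambda u^2)-1-u^2$ equals $-1$ at $u=0$ and $2\lambda$ at $u=1$, so it has a root $u\in(0,1)$. Let $\theta$ rotate on the circle $\|\theta\|^2=1+\lambda u^2$ with $\theta'=\lambda u\theta^\perp$, and put $y:=\lambda u(u\theta+\theta^\perp)$. The first equation of~\eqref{eq:ex} holds by construction. For the second,
\[
\lambda\big(-y+2(\theta^Ty)\theta^\perp\big)=\lambda^2\big(-u^2\theta+u\,[2u(1+\lambda u^2)-1]\,\theta^\perp\big)=\lambda^2u^2(u\theta^\perp-\theta)=y'.
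\]
The bounds follow from $\|\theta\|\leq1+\lambda/2$ and $\|y\|^2=\lambda^2u^2(1+u^2)(1+\lambda u^2)$.
\end{proof}

As $\lambda\to0$, these orbits enter every neighbourhood of $\cM_K$. The bound $\delta\lambda$ in~\eqref{eq:rule} can therefore not be replaced by any bound of larger order as $\lambda\to0$, even if only convergence is required. The example also shows that global stability of the model and coercivity of $\Phi$ need not give global convergence for any value of $\lambda$.

The linear law is also needed, for all $\lambda$, to stay near a prescribed optimum. For the scalar problem $f=-x$, $J=\theta x$, every parameter is optimal and $\theta_\infty=\theta_0-x_0/\lambda$. The first estimate in~\eqref{eq:concl} with $K=\{\theta_0\}$ thus forces $|f(\theta_0,x_0)|\leq\varepsilon\lambda$.

\section{Example 2: Dose response of Erk to NGF}

We return to the application in~\cite{FTH} for which convergence was observed numerically but not proved.

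\subsection{Model and objective.}

For each of finitely many doses $u\geq0$, the model contains one copy of
\[
\frac{dx_1}{dt}=10^{\theta_1}u\,(10^{\theta_5}-x_1)-10^{\theta_2}x_1,\qquad\frac{dx_2}{dt}=(x_1+10^{\theta_3})(10^{\theta_6}-x_2)-10^{\theta_4}x_2.
\]
The objective is a sum of squared errors in $x_2$. Adding the same constant to $\theta_1$ and $\theta_2$ leaves the steady states unchanged. No minimiser is isolated, so results on asymptotically stable optima cannot apply.

\subsection{Convergence.}

The Jacobian of each copy is triangular, with diagonal entries $-(10^{\theta_1}u+10^{\theta_2})$ and $-(x_1+10^{\theta_3}+10^{\theta_4})$. Both are negative on the forward invariant set $x_1\geq0$. On this set $x_1$, and then $x_2$, converges to its steady state. Since all functions are analytic, Assumptions~\ref{ass:model} and~\ref{ass:KL} hold with $\Theta=\R^6$. The set $\cB$ contains all points with non-negative states, including all initial points sampled in~\cite{FTH}.

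By Corollary~\ref{cor:min}, every local minimum is stable for every $\lambda>0$, and nearby solutions converge to an equally good fit. Whenever the reduced flow from $\theta_0$ reaches a local minimiser, so does~\eqref{eq:method}, with the same objective value, provided that $\lambda>C\|f(\theta_0,x_0)\|$. Here $C$ depends on $\theta_0$ and can be chosen uniformly for $x_0$ in a bounded set of non-negative states.

\section{Discussion and Outlook}

Non-identifiability does not prevent the simulation-based method from converging, but it determines the role of the retraction factor. A factor proportional to the initial residual suffices under the assumptions of Theorem~\ref{thm:main}, and in general no smaller order does. Equilibrating the model before the optimisation thus permits a proportionally smaller $\lambda$, and hence a less stiff retraction term. On compact sublevel sets, the lower bound disappears near the manifold if the Jacobians on each connected set of critical points are stable under switching.

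Some limitations remain. The constant $\delta$ comes partly from compactness arguments and is not explicit. The results do not cover parameters which escape to infinity, as may happen under practical non-identifiability, or paths on which $\nabla_xf$ becomes singular. The converse in Theorem~\ref{thm:switch} constructs a $C^2$ objective which violates the uniform estimate~\eqref{eq:free}, whereas Example~1 has a polynomial objective for which convergence itself fails. We do not know whether an analytic objective suffices for every model which is not stable under switching.

\end{document}
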